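# Learning to Decode Deep Latent Trees from a Constant Number of Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hierarchical model, a label generates hidden symbols, which generate further symbols, down to $n$ observed leaves. When every node has its own unknown generating rule, the model has order $n$ parameters. How many examples are needed to predict the label? We prove that for a known tree a constant number suffices, independent of both size and depth, with running time $O(n)$. Apart from a mixing condition, we assume only that the hidden symbols would remain decodable if a little noise were added at every node. The learner nearly matches the Bayes risk of that noisier model. The transition matrices may be singular, and the label may be independent of every set of $n^c$ leaves. For Potts models the result holds up to the reconstruction threshold. When the tree is balanced and identifiable but unknown, we recover it from $O(\log n)$ samples, even if an adversary replaces a constant fraction of them. Lower bounds show that the noise margin cannot be dropped, and that with an unknown tree $\Omega(\log n)$ samples may be needed just to beat chance.

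## 1 Introduction

Consider data generated from the top down along a tree. The root holds a class label, each internal node draws the symbols of its children given its own, and only the leaves are observed. Such models describe molecular evolution and probabilistic grammars. They are also a standard setting for the theory of deep representation learning (Mossel, 2016; Malach and Shalev-Shwartz, 2018; Cagnetta et al., 2024).

If the rules are known, belief propagation computes the posterior of the label in linear time. If they are unknown and differ from node to node, two questions arise: (i) must the number of examples needed to predict the label grow with the tree; and (ii) can an efficient learner succeed essentially whenever belief propagation does, or does it need extra spectral assumptions?

Existing guarantees grow with $n$. Mossel and Roch (2006) learn Markov models with nonsingular transition matrices from polynomially many samples, and show that the singular case contains parity learning with noise. Mossel, Roch and Sly (2013) study hidden-state inference with estimated parameters. They use $O(\log^2 n)$ samples for reversible models on balanced trees, and only in the Kesten–Stigum regime, where linear estimators of the root work. In that regime $O(\log n)$ samples suffice for symmetric models on balanced trees, or for discretized parameters (Mossel, 2004; Daskalakis, Mossel and Roch, 2011; Roch, 2010). Mossel, Roch and Sly (2011) go partway beyond it for Potts models with many states. These methods also recover the tree, so their bounds do not separate the cost of learning the rules from that of learning the tree.

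There are three obstacles to a constant sample size. With so few samples, a constant fraction of the nodes see atypical data. Even at the other nodes, estimation errors are of constant size and may accumulate over the levels. Finally, without rank assumptions the hidden symbols need not be identifiable.

In this paper we make the following contributions. In Sec. 3 we show that a constant number of samples suffices on any known tree of bounded degree, provided decoding tolerates a little noise. The algorithm works upward from the leaves, compressing messages so as to preserve their empirical dependence on one another. In Sec. 4 we apply it to many small batches, and recover an unknown balanced tree from $O(\log n)$ adversarially corrupted samples. Sec. 5 contains three lower bounds. Sec. 6 treats Potts models and a model in which the label has no low-order correlation with the leaves.

**Related Work.** Learning representations by maximizing dependence between neighboring parts goes back to Becker and Hinton (1992); see also Ver Steeg and Galstyan (2014). For the Random Hierarchy Model, whose rules are unambiguous and shared within each level, Cagnetta et al. (2024) find that deep networks use a sample size exponential in the depth. Korchinski, Favero and Wyart (2026) show that predicting learned latents removes this dependence up to logarithmic factors. Our models may be ambiguous and share no parameters. Koehler and Mossel (2022) show that low-degree polynomials can fail at root reconstruction, and study unknown trees with polynomially many samples.

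Our analysis uses the less noisy order of Körner and Marton (1977), which Gu, Roozbehani and Polyanskiy (2020) applied to broadcasting with known channels. It also uses the chain-rule proof of Shearer's inequality (Chung et al., 1986) and a fault-tolerance recursion in the style of von Neumann (1956). The central step is to show that whatever the compression discards would have been almost entirely destroyed by the added noise anyway.

## 2 Problem Setup

Let $\mathcal T$ be a tree with root $o$ and $n$ leaves, in which each internal node has between $2$ and $d$ children. Node $v$ holds a symbol $X_v$ from an alphabet $\mathcal X_v\subseteq[q]$ of size at least two. The root symbol is drawn from a prior. Each internal node $u$ then draws the tuple of its children's symbols from an arbitrary kernel $K_u(\cdot\mid X_u)$. Siblings need not be conditionally independent. We write $\pi_v$ for the law of $X_v$.

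The learner receives $N$ independent samples of the leaves, and the root labels of the first $N-1$. It outputs a distribution $\hat p$ for the last label $X_o^{(N)}$. Its risk is
$$\mathcal R=\mathbb E\big[-\log \hat p(X_o^{(N)})\big].$$
The prior, the kernels and the hidden alphabets are unknown. Logarithms are natural.

In the *$\eta$-noisy model*, each non-root symbol $X_v$ is replaced, independently with probability $\eta$, by a fresh draw from $\pi_v$ before it generates its own children. This leaves the marginals $\pi_v$ unchanged. Let $R_v$ be the channel from $X_v$ to the leaves below $v$ in the noisy model, with $R_v=I$ at a leaf. Thus
$$R_u=K_u\bigotimes_{v\text{ child of }u}D_vR_v,\qquad D_v=(1-\eta)I+\eta\mathbf 1\pi_v. \tag{1}$$
Let $H_\eta$ be the conditional entropy of the root given the leaves in this model. Then $H_0$ is the Bayes risk. The noisy model serves only as a benchmark; the data come from the original model.

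Channels are row-stochastic matrices, and a *degradation* of $W$ is a channel $WG$. Note that $D_vR_v$ is a degradation of $R_v$, obtained by sometimes replacing the output with an independent one. By (1), increasing the noise at any node degrades all the channels above it. We measure decodability by
$$s(W)=\min\Big\{\|gW\|_1:\ \textstyle\sum_xg_x=0,\ \|g\|_1=1\Big\}.$$
It is positive exactly when the rows of $W$ are linearly independent. For two rows it is their total variation distance.

We make two assumptions, with known constants $t\ge1$ and $\kappa,\eta,\beta\in(0,1)$.

**(A) Mixing.** Every $\pi_v(a)$ is at least $\kappa$. Moreover, $\Pr(X_v=a\mid X_u=x)\ge\kappa$ whenever $v$ lies at least $t$ levels below $u$.

**(B) Decodability with a margin.** In the $\eta$-noisy model, $s(R_v)\ge\beta$ for every node $v$.

Assumption (A) allows the kernels $K_u$ to have zeros. Neither assumption requires any dependence between a parent and an individual child.

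From now on, when discussing the algorithm, $X_v$ also denotes the sequence of the $N$ symbols at $v$. The *type* of a tuple of sequences is their joint empirical distribution.

## 3 Predicting the root with a known tree

Fix integers $L$ and $k\ge q$. A *checkpoint* is an internal node whose depth is a multiple of $L$. The *frontier* $F(u)$ of a checkpoint $u$ consists of its descendants at distance $L$, together with the leaves below it at smaller distance. It has at most $B=d^L$ members, each a leaf or a checkpoint. The total correlation of a tuple $Y=(Y_v)$ is
$$\mathrm{TC}(Y)=\sum_vH(Y_v)-H(Y).$$

**Algorithm 1: Prediction by layerwise compression**

1. At each leaf set $Z_v=X_v$.
2. Process the checkpoints from the bottom up. At $u$, choose maps $\phi_v$ from the alphabet of $Z_v$ to $[k]$, for $v\in F(u)$, that maximize the total correlation of the type of $(\phi_v(Z_v))_{v\in F(u)}$. At leaves $\phi_v$ is required to be the identity. Break ties by a fixed order, and set $Z_u=(\phi_v(Z_v))_{v\in F(u)}$.
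3. Let $n_x$ count the training samples that have label $x$ and the same root message $Z_o$ as the test sample. Output $\hat p(x)=(n_x+1)/(\sum_yn_y+q)$.

Steps 1 and 2 use all $N$ samples, including the test sample, and no labels. Every message has an alphabet of size at most $A=k^B$, so each maximization is over a set of constant size.

**Theorem 1.** *For every $\varepsilon>0$ there are $L,k,N_0$, depending only on $q,d,t,\kappa,\eta,\beta,\varepsilon$, with the following property. For every tree, every model satisfying (A) and (B), and every $N\ge N_0$, Algorithm 1 has risk*
$$\mathcal R\le H_\eta+\varepsilon.$$
*For $N=N_0$ it runs in time $O(n)$.*

The next three subsections give the steps of the argument. All proofs appear in the appendix.

### 3.1 What the compression discards

The label may depend on information that Step 2 discards, such as a parity of independent bits. The first lemma shows that a sparse random subset of the messages carries almost none of this information.

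**Lemma 1.** *Let $X$ take at most $q$ values, let $Z=(Z_v)_{v\in F}$ be finite-valued, and let $Y_v=\phi_v(Z_v)$. Let $S\subseteq F$ be random and independent of $(X,Z)$. Suppose $\Pr(v\in S)\le\tau$ whenever $\phi_v$ is not the identity. Then*
$$\mathbb E_S\,I(X;Z_S\mid Y)\le\tau\big(\mathrm{TC}(Z)-\mathrm{TC}(Y)+\log q\big).$$

We apply this with $S$ the set of frontier nodes that no replacement has cut off from $u$. For an internal frontier node this has probability $\tau=(1-\eta)^{L-1}$.

### 3.2 Why errors do not accumulate

Let $I(p,W)$ be the mutual information across $W$ under the input law $p$. For channels with the same input alphabet, write $W\succeq V$ if $p\mapsto I(p,W)-I(p,V)$ is concave. This is the less noisy order, in the form given by van Dijk (1997). The following properties are standard.

**Lemma 2.** *The relation $\succeq$ is transitive, and $W\succeq WG$. If $W\succeq V$, then $I(p,W)\ge I(p,V)$ for all $p$. Also $MW\succeq MV$ and $W\otimes M\succeq V\otimes M$ for every channel $M$ of compatible size.*

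Write $W\to_\alpha V$ if some degradation of $W$ has every row within $\alpha$, in $\ell_1$, of the corresponding row of $V$. The next lemma trades an additive error for one more layer of noise. Its conclusion has no error term.

**Lemma 3.** *Assume (A) and (B), and let $\alpha\le\eta^3\kappa^2\beta^2/(3q)$. If $W\to_\alpha V$ and $V\succeq R_v$, then $W\succeq D_vR_v$.*

### 3.3 Reusing the same samples at every level

The message $Z_v$ depends on many choices fitted to the same few samples. We do not try to show that these choices generalize. Instead we study the *empirical channel* $W_v$, whose entry $(x,z)$ is the fraction of samples with $X_v=x$ that have $Z_v=z$. Rows of absent symbols are fixed arbitrarily, and $W_v=I$ at leaves.

Let $F$ be a set of descendants of $u$, none an ancestor of another. Define the *reference law* $P^\circ$ as follows. Draw $X_u$ from its type, draw $X_F$ from its true conditional law given $X_u$, and pass each $X_v$ independently through $W_v$.

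**Lemma 4.** *Suppose each $Z_v$, $v\in F$, has at most $A$ symbols and is computed from the leaves below $v$ by a rule that commutes with permutations of the samples. Condition on any value of the sequence $X_u$. Then the type of $(X_u,X_F,Z_F)$ is within $\delta$ of $P^\circ$ in $\ell_1$, except with probability $Ce^{-N/C}$. Here $C$ depends only on $q,A,|F|,\delta$.*

Fix any $\alpha>0$ allowed by Lemma 3. Call $v$ *good* if $W_v\to_\alpha V$ for some $V\succeq R_v$, and *bad* otherwise. Leaves are always good. Call the sequence $X_v$ *full* if each symbol of $\mathcal X_v$ occurs in it at least $\kappa N/2$ times.

**Lemma 5.** *There are $L\ge t$, $k$ and $\delta\le\kappa\alpha/4$, depending only on $\alpha$ and the constants of the model, such that a checkpoint $u$ is good whenever the following three conditions hold:*

- *$X_u$ is full;*
- *the type of $(X_u,X_{F(u)},Z_{F(u)})$ is within $\delta$ of $P^\circ$;*
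- *at most one member of $F(u)$ is bad.*

Since one bad node is tolerated, no union bound over the tree is needed.

**Lemma 6.** *With these constants, for all sufficiently large $N$, every checkpoint $u$ and every full sequence $x$,*
$$\Pr(u\text{ is bad}\mid X_u=x)\le 2Ce^{-N/C}.$$
*Neither $C$ nor the required size of $N$ depends on the tree.*

### 3.4 Bayes-optimal prediction

Theorem 1 compares the learner with $H_\eta$. The excess over the Bayes risk, $\mathcal R-H_0$, is the expected Kullback–Leibler divergence from the true posterior to $\hat p$. This excess is also small at a typical noise level.

**Corollary 1.** *Let a model satisfy (A), and (B) with $\eta=1-e^{-2a}$. Draw $r$ uniformly from $[0,a]$, and generate the data from the $(1-e^{-r})$-noisy model. For every $\varepsilon>0$, Algorithm 1 with suitable constants $L,k,N$, independent of the tree and of $r$, has expected excess risk at most $\varepsilon$.*

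## 4 Estimation of the tree

Now let $\mathcal T$ be a complete $d$-ary tree whose leaves are presented in an unknown order. Assumptions (A) and (B) concern decoding, so we add a condition that identifies siblings. For disjoint sets $G,G'$ of nodes on one level, let $P_{G,G'}$ be the joint probability matrix of $X_G$ and $X_{G'}$. If $G$ is a sibling group, this matrix has rank at most $q$.

**(C) Identifiability.** There are known constants $c$ and $\sigma>0$ with the following property. For every set $G$ of $d$ nodes on one level that is not a sibling group, some set $G'$ of at most $c$ other nodes on that level has $\sigma_{q+1}(P_{G,G'})\ge\sigma$.

Here $\sigma_{q+1}$ is the $(q+1)$-st largest singular value. Rank tests of this kind are classical for observed variables (Eriksson, 2005). Alternating between estimating symbols and growing the tree is due to Mossel (2004).

**Algorithm 2: Tree recovery from small batches**

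1. Split the samples into batches of constant size $N_1$.
2. Given the tree up to some level, run Steps 1–2 of Algorithm 1 on the subtree of each node of that level, separately in every batch.
3. For each pair $(G,G')$ with $|G|=d$ and $|G'|\le c$, let a batch vote *large* if the type of $(Z_G,Z_{G'})$ has $\sigma_{q+1}>\xi/2$.
4. Declare $G$ a sibling group if no $G'$ receives a majority of large votes. Move up one level and repeat.

**Theorem 2.** *Under (A)–(C) there are constants $L,k,N_1,\xi$ for which Algorithm 2 recovers $\mathcal T$ from $O(\log n)$ unlabeled samples, in polynomial time, with probability at least $1-1/n$. This remains true if an adversary inspects all the samples and replaces a fraction $1/(10N_1)$ of them.*

On uncorrupted data, Theorems 1 and 2 give prediction with an unknown tree from $O(\log n)$ samples, of which only $O(1)$ are labeled.

## 5 Lower bounds

The next theorem shows that a constant sample size is impossible if we drop the margin, impose (B) only at the root, or hide the tree. In the *Potts model*, the root is uniform on $[q]$. Independently across edges $e$, a child copies its parent with probability $\lambda_e$ and is otherwise uniform.

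**Theorem 3.** *The following hold for every learner, regardless of running time.*

*(a) On the complete binary tree there is a family of models satisfying (A), with every hidden symbol a function of the leaves below it, on which the worst-case risk is at least $(1-2^{N-n/2})\log2$.*

*(b) On the same tree there is a family satisfying (A), with $s(R_o)$ bounded below for $\eta=0.01$, on which the worst-case risk is at least $\log2-N^2n^{-0.8}$.*

*(c) Consider the Potts model on the complete $d$-ary tree with all $\lambda_e=\lambda$ and $d\lambda^2<1$. Present the leaves in a uniformly random order, common to all samples. There is $c'>0$ such that for $N\le c'\log n$, the test label is guessed correctly with probability at most $1/q+O(n^{-c'})$.*

For $N=1$, the impossibility in (c) is the census theorem of Mossel and Peres (2003).

## 6 Examples

### 6.1 Potts models

Let $\lambda_c=\lambda_c(q,d)$ be the reconstruction threshold on the complete $d$-ary tree. When all edges have parameter $\lambda$, the leaves retain information about the root at every depth if $\lambda>\lambda_c$, and lose it if $\lambda<\lambda_c$.

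**Corollary 2.** *Fix $\lambda_c<\lambda\le\bar\lambda<1$. Let the parameters $\lambda_e\in[\lambda,\bar\lambda]$ be unknown, and let each leaf have its symbols renamed by an unknown permutation. Then (A)–(C) hold uniformly in the depth. With a known tree, a constant number of samples gives risk at most $\log q-\Omega(1)$. If all $\lambda_e=\lambda$, then for all but countably many $\lambda\in(\lambda_c,1)$, a constant number gives risk at most $H_0+\varepsilon$.*

Below $\lambda_c$, no method beats chance as the depth grows. For $q\ge5$ we have $\lambda_c<d^{-1/2}$ (Sly, 2011). Between these two thresholds, the sample complexity of nontrivial prediction is therefore $O(1)$ with a known tree and $\Theta(\log n)$ with an unknown one.

### 6.2 A model without low-order correlations

Let $q=2$ and $d=6$. A node with bit $x$ draws a uniform bit $r$ and emits three copies of $r$ and three copies of $r\oplus x$. It then applies its own unknown permutation and unknown fixed flips to the six bits. Every parent–child transition matrix has rank one.

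**Corollary 3.** *In this model the label is independent of every set of fewer than $n^{\log_62}$ leaves. Nevertheless (A)–(C) hold, and with a known tree a constant number of samples gives risk below $0.18$.*

## 7 Summary and Discussion

For mixing hierarchical models, tolerance of the decoding problem to noise implies learnability from a number of samples that does not depend on the size of the model. A logarithmic cost appears when the tree itself must be found.

The constants are very large. With the other parameters fixed, our proof gives $N_0=\exp\exp O(\eta^{-1}\log\eta^{-1})$ as $\eta\to0$, so the algorithm is not practical as stated. We do not know whether a polynomial dependence on $q$ and $1/\eta$ is possible. Two further questions are whether Theorem 2 extends to unbalanced trees, and whether prediction with an unknown tree is possible without (C).

## Appendix A. Compression and comparison of channels

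**Proof of Lemma 1.** Order $F$ and put
$$c_v=H(Z_v\mid Y_v)-H(Z_v\mid X,Y,Z_{<v}).$$
Then $c_v\ge0$, and $c_v=0$ if $\phi_v$ is the identity. For a fixed $S$, the chain rule and the fact that conditioning reduces entropy give
$$I(X;Z_S\mid Y)=\sum_{v\in S}\big[H(Z_v\mid Y,Z_{S\cap<v})-H(Z_v\mid X,Y,Z_{S\cap<v})\big]\le\sum_{v\in S}c_v.$$
Since $Y_v$ is a function of $Z_v$,
$$\mathrm{TC}(Z)-\mathrm{TC}(Y)=\sum_vH(Z_v\mid Y_v)-H(Z\mid Y). \tag{2}$$
Hence $\sum_{v\in F}c_v=\mathrm{TC}(Z)-\mathrm{TC}(Y)+I(X;Z\mid Y)$, and the last term is at most $\log q$. Averaging over $S$ proves the lemma. ∎

For a positive probability vector $p$ and a vector $g$ with zero sum, define
$$J_W(p;g)=\sum_z\frac{(gW)_z^2}{(pW)_z},$$
omitting zero columns. This is minus the second derivative of $I(p,W)$ in direction $g$. Thus $W\succeq V$ if and only if $J_W\ge J_V$ everywhere. By the Cauchy–Schwarz inequality,
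$$J_W(p;g)\ge J_{WG}(p;g),\qquad J_W(p;g)\ge\|gW\|_1^2. \tag{3}$$

**Proof of Lemma 2.** Transitivity is immediate, and $W\succeq WG$ follows from (3). Suppose $f=I(\cdot,W)-I(\cdot,V)$ is concave. It vanishes at point masses, so it is nonnegative.

For $MW$ and $MV$, the difference of informations is $f(pM)-\sum_xp_xf(M(x,\cdot))$, which is concave in $p$.

For $W\otimes M$ and $V\otimes M$, let $X_1$ be the first input and $U$ the output of $M$. The difference is
$$\sum_y\Pr(U=y)\,f\big(\Pr(X_1=\cdot\mid U=y)\big).$$
Each summand is the perspective of $f$ evaluated at a linear function of the joint input law. It is therefore concave. ∎

**Proof of Lemma 3.** Fix $p$, and $g$ with $\|g\|_1=1$. Let $p'=pD_v$, so that $p'\ge\eta\kappa$ and $p'\ge(1-\eta)p$ entrywise.

On nonnegative vectors $w$, the function $(g\cdot w)^2/(p'\cdot w)$ extends continuously to $w=0$. Its partial derivatives are $2g_xr-p'_xr^2$, where $r=(g\cdot w)/(p'\cdot w)$ satisfies $|r|\le1/(\eta\kappa)$. So it is $3/(\eta\kappa)^2$-Lipschitz in $\ell_1$.

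Let $G$ witness $W\to_\alpha V$. Summing the Lipschitz bound over columns gives
$$J_W(p';g)\ge J_{WG}(p';g)\ge J_V(p';g)-\frac{3q\alpha}{(\eta\kappa)^2}\ge J_{R_v}(p';g)-\eta\beta^2.$$
By (3) and (B), $J_{R_v}(p';g)\ge\beta^2$. The right side is therefore at least $(1-\eta)J_{R_v}(p';g)$. Finally, $p'\ge(1-\eta)p$ and $gD_v=(1-\eta)g$ give
$$J_W(p;g)\ge(1-\eta)J_W(p';g)\ge(1-\eta)^2J_{R_v}(p';g)=J_{D_vR_v}(p;g).\qquad∎$$

## Appendix B. Empirical channels

**Proof of Lemma 4.** Given $X_u$, the $N$ samples of $X_F$ are independent. By Hoeffding's inequality, each entry of the type of $(X_u,X_F)$ is within $\zeta$ of its value under $P^\circ$, except with probability $2e^{-2N\zeta^2}$.

Order $F$. For $v\in F$, let $O_v=(X_u,X_{F\setminus\{v\}},Z_{>v})$. Condition on the sequences $X_v$ and $O_v$. The samples of the leaves below $v$ are then independent, each with a law determined by its symbol at $v$. So the conditional law of $Z_v$ is invariant under every permutation of the samples that fixes the sequence $X_v$.

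Condition also on $W_v$, which these permutations preserve. Among the samples with $X_v=x$, those with $Z_v=z$ now form a uniformly random subset of prescribed size. The number of them with a given value $y$ of $O_v$ is hypergeometric. Hoeffding's inequality also holds for sampling without replacement (Hoeffding, 1963), so
$$\big|\mathrm{type}(X_v=x,O_v=y,Z_v=z)-W_v(x,z)\,\mathrm{type}(X_v=x,O_v=y)\big|\le\zeta,$$
except with probability $2e^{-2N\zeta^2}$.

Each of these $|F|+1$ tables has at most $M=q^{|F|+1}A^{|F|}$ entries. Take $\zeta=\delta/((|F|+1)M)$ and a union bound. Now replace the messages, one at a time in the chosen order, by independent outputs of their empirical channels. Then replace the type of $(X_u,X_F)$ by its reference law. Channels do not increase $\ell_1$ distance, so the total error is at most $\delta$. ∎

**Proof of Lemma 5.** We choose the constants in the following order.

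1. Take $L\ge t$ so large that $\tau=(1-\eta)^{L-1}$ satisfies
$$\frac2\kappa\sqrt{2\tau(2+\log q)}+2\tau\le\frac\alpha2. \tag{4}$$
2. Take $k\ge q$ such that the probability simplex on $[q]$ can be partitioned into at most $k$ convex cells, on each of which entropy varies by at most $1/B$.
3. Take $\delta\le\kappa\alpha/4$ such that laws on $[k]^b$, $b\le B$, within $\ell_1$ distance $\delta$ have total correlations within $1/2$.

Write $F=F(u)$ and $Y_v=\phi_v(Z_v)$. Information quantities below are computed under $P^\circ$, with the maps $\phi_v$ held fixed.

*Step 1: little total correlation is lost.* For internal $v\in F$, let $Y_v^*$ be the cell containing the posterior $P^\circ(X_v=\cdot\mid Z_v)$. For leaves let $Y^*_v=Z_v$. By convexity, the posterior given $Y_v^*$ lies in the same cell, so $I(Z_v;X_v\mid Y_v^*)\le1/B$.

Given $X_v$, the message $Z_v$ is independent of the other messages. Hence (2) and data processing give
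$$\mathrm{TC}(Z)-\mathrm{TC}(Y^*)=\sum_vI(Z_v;Y^*,Z_{<v}\mid Y_v^*)\le\sum_vI(Z_v;X_v\mid Y_v^*)\le1.$$
The algorithm's maps do at least as well as these under the type. By the choice of $\delta$,
$$\mathrm{TC}(Z)-\mathrm{TC}(Y)\le2. \tag{5}$$

*Step 2: $Y$ simulates the surviving messages.* Mark each node strictly between $u$ and $F$ independently with probability $\eta$. Let $\omega$ be the marked set. Let $S\subseteq F$ consist of the nodes with no marked ancestor. Each internal member of $F$ lies in $S$ with probability $\tau$. Lemma 1 and (5) give
$$\mathbb E_\omega I(X_u;Z_S\mid Y)\le\tau(2+\log q).$$

Given $Y$, draw $\omega$, and then draw a sample from $P^\circ(Z_S\mid Y)$. By Pinsker's inequality, the joint law of $X_u$ and this output is within $\sqrt{2\tau(2+\log q)}$ in $\ell_1$ of the law of $(X_u,\omega,Z_S)$. Since $X_u$ is full, the corresponding channels differ in each row by at most $2/\kappa$ times this amount.

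Likewise, each row of $W_u$ is within $2\delta/\kappa\le\alpha/2$ of the corresponding row of the channel $X_u\to Y$ under $P^\circ$.

*Step 3: the bad node.* Put $Z'_v=Z_v$ for good $v$, and $Z'_v=X_v$ for the bad node if there is one. Let $V$ be the channel $X_u\to(\omega,Z'_S)$. A bad node is internal, so this output equals $(\omega,Z_S)$ except with probability $\tau$. Together with Step 2 and (4), this gives $W_u\to_\alpha V$.

*Step 4: $V\succeq R_u$.* Each channel $X_v\to Z'_v$ dominates $D_vR_v$. For good nodes this is Lemma 3, and for the bad node the channel is the identity. Let $V'$ be obtained from $V$ by replacing these channels with $D_vR_v$. Apply Lemma 2 for each fixed $\omega$ and average the resulting concave functions. This gives $V\succeq V'$.

Now interpret $\omega$ as the set of replaced nodes in the noisy model. Given $\omega$ and $X_u$, the symbols at $S$ before their own possible replacement have their noiseless joint law. The leaves below them are generated by the channels $D_vR_v$, exactly as in $V'$. Every other leaf below $u$ descends from a topmost marked node, whose symbol is a fresh draw. These leaves are independent of $X_u$ and of the leaves below $S$, so they can be simulated from $\omega$. Thus $R_u$ is a degradation of $V'$, and $V\succeq R_u$. ∎

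**Proof of Lemma 6.** Step 2 of Algorithm 1 chooses its maps from types alone, so the messages commute with permutations of the samples. Let $p=Ce^{-N/C}$ be the bound of Lemma 4 for $|F|\le B$. Take $N$ so large that $2B^2p\le1$. We show by upward induction that the probability in question is at most $2p$.

Condition on a full $X_u$. By (A) and $L\ge t$, every symbol of an internal $v\in F(u)$ has $P^\circ$-probability at least $\kappa$. On the event of Lemma 4, all these sequences $X_v$ are therefore full.

Given $X_u$ and $X_{F(u)}$, the subtrees below the frontier are independent, and whether $v$ is bad depends only on its own subtree. By induction, two specified frontier nodes are both full and both bad with probability at most $(2p)^2$. Lemma 5 now gives
$$\Pr(u\text{ is bad}\mid X_u)\le p+\binom B2(2p)^2\le2p.\qquad∎$$

## Appendix C. The prediction risk

**Proof of Theorem 1.** We use the uniform continuity of conditional entropy (Alicki and Fannes, 2004). There is a nondecreasing function $\psi_q$, with $\psi_q(x)\to0$ as $x\to0$, such that two laws of $(X,U)$ within $x$ in $\ell_1$ have values of $H(X\mid U)$ within $\psi_q(x)$. It depends only on the bound $q$ on the alphabet of $X$.

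Choose $\alpha$ as in Lemma 3 with $\psi_q(2\alpha)\le\varepsilon/2$, and then $L,k,\delta$ as in Lemma 5.

Let $n(z,x)$ and $n(z)$ be the counts of root messages and labels over all $N$ samples. If the test sample has values $(z,x)$, then $\hat p(x)=n(z,x)/(n(z)+q-1)$. The samples are exchangeable, and the messages commute with permutations. We may therefore average over which sample is the test sample:
$$\mathcal R=\mathbb E\sum_{z,x}\frac{n(z,x)}N\log\frac{n(z)+q-1}{n(z,x)}\le\mathbb E\hat H+\frac{Aq}N.$$
Here $\hat H$ is the conditional entropy of $X_o$ given $Z_o$ under their type.

Write $H(p,W)$ for the conditional entropy of the input of $W$ given its output, under input law $p$. Let $\mu$ be the type of $X_o$. Suppose that $\|\mu-\pi_o\|_1\le\delta$, which makes $X_o$ full, and that the root is good with witnesses $G$ and $V$. Then
$$\hat H=H(\mu,W_o)\le H(\mu,W_oG)\le H(\pi_o,V)+\psi_q(2\alpha)\le H_\eta+\varepsilon/2.$$
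The last step uses $V\succeq R_o$ and Lemma 2.

By Hoeffding's inequality and Lemma 6, this event fails with probability tending to zero as $N\to\infty$, uniformly over trees and models. In all cases $\hat H\le\log q$. The risk bound follows. For constant $N$, each of the at most $n$ checkpoints takes constant time. ∎

**Proof of Corollary 1.** Let $h(r)=H_{1-e^{-r}}$, which lies in $[0,\log q]$. Noise levels $r$ and $r'$ on this scale compose to $r+r'$.

The model at level $r$ satisfies (A) with the same constants. Indeed, its transition matrix from $u$ to a descendant $v$ is a mixture of the original matrix and $\mathbf 1\pi_v$. For $r,r'\le a$, it satisfies (B) with margin $1-e^{-r'}$ and the same $\beta$, since degradation cannot increase $s$.

Theorem 1 thus bounds the excess risk by $h(r+r')-h(r)+\varepsilon/2$. Moreover,
$$\frac1a\int_0^a\big[h(r+r')-h(r)\big]\,dr\le\frac{r'\log q}a.$$
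Choose $r'$ so that this is at most $\varepsilon/2$. ∎

## Appendix D. Recovery of the tree

**Proof of Theorem 2.** Fix $\alpha$ as in Lemma 3 and $L,k$ as in Lemma 5. First consider one uncorrupted batch, with messages computed on the true subtrees. Each subtree satisfies (A) and (B). By Lemma 6 and Hoeffding's inequality, its root is good with probability tending to one as $N_1\to\infty$.

Let $v$ be good, let $p$ be uniform, and let $g$ have zero sum and $\|g\|_1=1$. Then $|(gW_v)_z|\le q\,(pW_v)_z$ for every $z$. By Lemma 3 and (3),
$$(1-\eta)^2\beta^2\le J_{D_vR_v}(p;g)\le J_{W_v}(p;g)\le q\|gW_v\|_1.$$
So $s(W_v)$ is bounded below. Since $W_v$ has bounded size, compactness gives a constant $\gamma\in(0,1]$ that bounds its smallest singular value from below. Put $\xi=\sigma\gamma^{d+c}$.

Fix $(G,G')$. Apply Lemma 4 with $u=o$, and Hoeffding's inequality to the type of $X_o$. For a large constant $N_1$, the following holds with probability at least $0.9$. All nodes of $G\cup G'$ are good, and the type of $(Z_G,Z_{G'})$ is within $\xi/3$ in $\ell_1$ of
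$$\Big(\bigotimes_{v\in G}W_v\Big)^{\!\top}P_{G,G'}\Big(\bigotimes_{v\in G'}W_v\Big).$$
If $G$ is a sibling group, this matrix has rank at most $q$. If $G'$ is a witness for $G$ in (C), it has $\sigma_{q+1}\ge\xi$. Singular values move by at most $\xi/3$ under the perturbation, so the batch votes correctly in both cases.

There are $n^{O(1)}$ such pairs, and the batches are independent. With $O(\log n)$ batches, every such pair gets at least $80\%$ correct votes, with probability at least $1-1/n$. The adversary touches at most $10\%$ of the batches.

Now use induction on the levels. If the tree is correct so far, the messages in untouched batches are exactly those analyzed above, since nothing is fitted across batches. All the relevant majorities are then correct, and so is the next level. ∎

## Appendix E. Proofs of the lower bounds

**Proof of Theorem 3.** In (a) and (b) the root is a uniform bit, and we bound the average risk over the family.

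(a) A node of height at least two with bit $x$ emits $(r,r\oplus x)$, with $r$ uniform. Each of the $n/2$ nodes of height one copies its bit to one leaf and puts a fresh uniform bit on the other. Let a uniformly random $b\in\mathbb F_2^{n/2}$ specify which leaves are the copies. Assumption (A) holds with $t=2$ and $\kappa=1/2$, and every hidden bit is a parity of leaves below it.

The leaf pairs $(y_i,y_i')$ are uniform whatever $b$ is, and the label is
$$\sum_iy_i+\langle b,y+y'\rangle\pmod 2.$$
The test vector $y+y'$ lies in the span of the training vectors with probability at most $2^{N-n/2}$. Otherwise the test label is uniform given the learner's data.

(b) Use symbols $\pm1$ and conditionally independent children. Give internal edges correlation $0.99$. Give the edge to leaf $i$ correlation $b_i\rho$, where $\rho^2=n^{-0.9}$ and the $b_i$ are independent uniform signs. Assumption (A) holds with $t=1$.

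Let $n=2^h$ and $\theta=0.99(1-\eta)$, so that $2\theta^2>2^{0.9}$. In the noisy model, the statistic $U=\sum_ib_iX_i$ satisfies
$$(\mathbb E[UX_o])^2=\Theta\big(n\rho^2(2\theta^2)^h\big),\qquad \mathbb EU^2\le n+n\rho^2\sum_{j<h}(2\theta^2)^j.$$
Since $\rho^2(2\theta^2)^h\ge1$, these quantities have the same order. The Cauchy–Schwarz inequality gives $s(R_o)\ge(\mathbb E[UX_o])^2/\mathbb EU^2=\Omega(1)$.

For the lower bound we may assume $N\rho^2\le1$. Condition on all hidden sequences and average over the signs. The leaf sequences are then independent. A leaf with parent sequence $x$ has density
$$\sum_{S\subseteq[N],\ |S|\text{ even}}\rho^{|S|}\prod_{j\in S}x_jy_j$$
relative to the uniform law. Its $\chi^2$ divergence from uniform is at most $\cosh(N\rho^2)-1\le N^2\rho^4$. So the mutual information between all leaves and all labels is at most $nN^2\rho^4=N^2n^{-0.8}$. The labels are independent, so this also bounds the information that the learner's data carry about the test label.

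(c) Regard the sequence at a node as a single state in $[q]^N$, and let $Q=q^N$. Its transition matrix $M$ is symmetric, has norm $\lambda$ on zero-sum vectors, and has entries at least $m=((1-\lambda)/q)^N$. The *census* of a level counts its nodes in each state. Given the leaf census, the randomly ordered leaves carry no further information about the root. It therefore suffices to compare the laws of the leaf census under two root sequences.

Couple the two processes as follows. At each level, pair as many nodes with equal states as possible and give paired nodes identical children. Let the other nodes evolve independently. Let $\Delta_j$ be the difference of the censuses at depth $j$. It has zero sum, and there are $\|\Delta_j\|_1$ unpaired nodes. Given the past, $\Delta_{j+1}$ has mean $d\Delta_jM$ and total variance at most $d\|\Delta_j\|_1\le d\sqrt Q\|\Delta_j\|_2$.

Choose $r$ with $\max(1,d\lambda)<r<\sqrt d$. For $a_j^2=\mathbb E\|\Delta_j\|_2^2$ we obtain
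$$a_{j+1}^2\le(d\lambda)^2a_j^2+d\sqrt Q\,a_j\le\big(ra_j+d\sqrt Q\big)^2.$$
Hence $\mathbb E\|\Delta_{h-1}\|_1\le\sqrt Q\,a_{h-1}=O(Qr^h)$, where $n=d^h$.

Now change the state of one node at depth $h-1$. This changes at most $d$ leaves. Consider the change of one of them from state $y$ to state $y'$. Each of the $n-d$ leaves with a different parent can be generated so that, with probability $2m$, it is a fair choice between $y$ and $y'$. Suppose $\ell$ leaves make such a choice. Then the change shifts a $\mathrm{Bin}(\ell,1/2)$ count by one, at a cost of at most $(\ell+1)^{-1/2}$ in total variation. By Jensen's inequality, the average cost is at most $(2m(n-d+1))^{-1/2}$.

Summing over the changes, the two laws of the leaf census are at distance
$$O\big(Qr^h/\sqrt{mn}\big)=O\big(C_1^N(r/\sqrt d)^h\big),$$
where $C_1$ depends only on $q$ and $\lambda$. For small enough $c'$ and $N\le c'\log n$, this is $O(n^{-c'})$. Apply the bound to root sequences that differ only in the test label. ∎

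## Appendix F. Verification of the examples

We first note two facts about (C). A set $G$ of $d$ nodes that is not a sibling group meets at least two sibling groups and contains neither. Also, replacing $X_G$ and $X_{G'}$ by functions of them multiplies $P_{G,G'}$ on both sides by matrices of bounded norm. It is therefore enough to bound $\sigma_{q+1}$ from below for such functions.

**Proof of Corollary 2.** Renaming leaf symbols affects none of the conditions. Assumption (A) holds with $t=1$ and $\kappa=(1-\bar\lambda)/q$.

Noise replaces $\lambda_e$ by $(1-\eta)\lambda_e$. Choose $\eta$ with $(1-\eta)\lambda>\lambda_c$. Lowering edge parameters is a degradation, so any two rows of $R_v$ are at $\ell_1$ distance at least some $\Delta>0$, independent of the depth.

Let $g$ have zero sum and $\|g\|_1=1$. Choose $a,b$ with $g_a-g_b\ge2/q$, and let $g'$ be $g$ with these two entries exchanged. By the symmetry of the model,
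$$2\|gR_v\|_1\ge\|(g-g')R_v\|_1\ge2\Delta/q.$$
This proves (B). Pinsker's inequality gives $H_\eta\le\log q-\Omega(1)$, and Theorem 1 applies.

For (C), choose $v,v'\in G$ with different parents $u,u'$, and siblings $w,w'\notin G$ of $v,v'$ respectively. Write $M_v$ for the matrix on the edge into $v$. The joint matrix of $(X_v,X_{v'})$ and $(X_w,X_{w'})$ is
$$(M_v\otimes M_{v'})^\top\,\mathrm{diag}\big(\Pr(X_u=\cdot,X_{u'}=\cdot)\big)\,(M_w\otimes M_{w'}).$$
All of its $q^2$ singular values are at least $\lambda^4\kappa^2$.

Finally, let $E_h(\lambda)$ be the Bayes risk at depth $h$ when all edges have parameter $\lambda$. It is continuous and nonincreasing in $\lambda$, and nondecreasing in $h$. Its limit $E_\infty$ is monotone, so it has at most countably many discontinuities. Let $\lambda$ be a continuity point. For $h\ge h_0$,
$$E_h(\lambda')-E_h(\lambda)\le E_\infty(\lambda')-E_{h_0}(\lambda).$$
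This is below $\varepsilon/2$ when $h_0$ is large and $\lambda'<\lambda$ is close to $\lambda$. The finitely many depths $h<h_0$ are handled by continuity. Apply Theorem 1 with $(1-\eta)\lambda=\lambda'>\lambda_c$ and accuracy $\varepsilon/2$. ∎

**Proof of Corollary 3.** The fixed permutations and flips affect none of the claims, so we omit them. Each child is uniform given its parent, so (A) holds with $t=1$ and $\kappa=1/2$.

Take fewer than $2^h$ leaves under a node of height $h$. At most one child has $2^{h-1}$ or more of them below it. By induction, the chosen leaves under each other child are independent of that child's bit. The remaining child's bit is independent of its parent. So the chosen leaves are independent of the node.

For (B), decode recursively by taking the majority in each triple and adding the two results modulo two. If the children are decoded with error at most $e$, the parent is decoded in the noisy model with error at most $6(e+\eta/2)^2$. For $\eta=1/12$, the bound $e\le1/24$ is preserved. Hence (B) holds with $\beta=11/12$, and Fano's inequality gives $H_\eta<0.175$.

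For (C), choose $v,v'\in G$ with different parents. Their bits are independent and uniform. We show that each is a function of at most three bits on the same level outside $G$.

If the triple of $v$ is not contained in $G$, one copy of $X_v$ lies outside $G$. Otherwise, the other triple under its parent $u$ has a member outside $G$, and it remains to determine $X_u$. The node $u$ is not the root, so it has two siblings with the same bit. Since $G$ contains at most two whole triples, one of these siblings has a member of each of its own triples outside $G$. The sum of those two bits is $X_u$.

Thus some set $G'$ of at most six nodes determines $(X_v,X_{v'})$. The corresponding joint matrix is $I_4/4$, which proves (C). ∎
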